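# Spectral Decimated Framelets on Every Graph and Their Linear-Time Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhou, Wang and Zhuang constructed decimated tight framelets on a graph with $N$ vertices whose transforms cost $O(N)$. Their linear bound is for a Haar basis, whose frequencies need not correspond to those of the graph Laplacian $\mathcal L$. We show that exact tightness, linear cost and spectral accuracy can be achieved together. For every connected weighted graph and every $\varepsilon\in(0,1/2]$, there is a decimated tight framelet system whose decomposition and reconstruction are computed exactly in $\varepsilon^{-O(1)}N$ operations after preprocessing. This one system diagonalizes all powers $\mathcal L^s$ with $|s|\le1-\varepsilon$ up to a factor $1\pm\varepsilon$, and all Mikhlin-type filters up to error $\varepsilon$. The constants do not depend on the number of edges, the weights or the spectral gap. For unweighted graphs of bounded degree, the result holds for all $|s|\le1$.

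**Keywords:** Graphs, Decimated tight framelets, Coarse-grained chain, Filter bank, Graph Laplacian, Spectral sparsification, Fast transforms

## 1 Introduction

Signals on road networks, point clouds and social networks are usually analysed through the graph Laplacian. Its eigenvalues are the frequencies, its powers measure smoothness, and its functions are the standard filters. On a regular grid, wavelets give approximate access to this information in linear time. On general graphs, speed and spectral meaning have come from different constructions.

Zheng et al. (2022) build decimated framelets from a coarse-grained chain and an orthonormal basis adapted to it. Their main result is that the system is a tight frame, with $O(N)$ transforms when the basis is of Haar type. That basis depends on the clustering, and it can be far from spectral even on a path (Section 7). Their Laplacian-based basis comes with no linear bound.

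This paper removes the trade-off. The construction has three parts.

1. We build a chain whose level $j$ resolves all frequencies below $25^j$. Summed over all levels, it has only $O(N)$ more clusters than the eigenvalue counts require.
2. On each level we place a sparse *filter graph* that approximates a resolvent of $\mathcal L$. Frequencies far below the level are approximated less accurately in relative terms. As a result, all filter graphs together have $O(N)$ edges, although the number of levels is unbounded.
3. We apply a fixed polynomial filter bank on each filter graph. This gives exact tightness, and the errors of different levels do not accumulate.

The contributions are the following.

(i) For every connected weighted graph and every vertex measure, we obtain a decimated tight frame with exact $O_\varepsilon(N)$ transforms. Its high-pass framelets $\psi_k$ carry frequencies $\mu_k$ such that
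$$(1-\varepsilon)\langle f,\mathcal L^sf\rangle\le\sum_k\mu_k^s\,\langle f,\psi_k\rangle^2\le(1+\varepsilon)\langle f,\mathcal L^sf\rangle\tag{1}$$
for all $f$ of mean zero and all $|s|\le1-\varepsilon$. The same frame handles every smooth filter of such an order (Theorem 12). Linear dependence on $N$ is optimal, since a frame has at least $N$ elements.

(ii) The endpoints $s=\pm1$ can be included at the price of a polylogarithmic factor in one parameter of the graph. The factor is constant for unweighted graphs of bounded degree (Theorem 13).

(iii) The chain in part 1 exists with absolute constants (Theorem 9), which may be useful for graph coarsening in general.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the framelets and gives conditions for spectral accuracy. Section 5 constructs chains and filter graphs that satisfy them. Section 6 counts operations and proves the main theorems. An example and a discussion follow in Sections 7 and 8.

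## 2 Related Work

**Clustering.** Loukas (2019) studies coarsenings that approximately preserve a low-frequency eigenspace. Pesenson (2019) uses Poincaré inequalities for cluster averages in sampling theory. We need such inequalities at all scales, for nested partitions, with a bound on the total number of surplus clusters.

**Wavelets and framelets.** The spectral wavelets of Hammond et al. (2011) and the tight frames of Dong (2017) are undecimated. Their cost grows with the number of edges and with the polynomial degree needed at the lowest frequency. Haar-type systems on partition trees (Gavish et al., 2010; Zheng and Zhuang, 2023; Fang and Zhuang, 2026) are tight, but are not designed to satisfy (1).

Shuman et al. (2016) combine Kron reduction with sparsification in a pyramid transform. Avena et al. (2020) combine it with resolvent filters, and obtain a non-orthogonal basis with a Jackson-type inequality. We take the use of resolvents and of level-by-level sparsification from these works.

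**Fast transforms.** Fokam Souop and Bitjoka (2026) obtain tight frames from the FFT of a host group, which is fast when the host is small. Burchard (2026) gives an orthogonal tree transform of nearly linear cost. On a path, its diagonalization of the Laplacian has a condition number of order $N$.

**Most related works.** Apart from Zheng et al. (2022), the closest results concern one operator at a time. Batson et al. (2012) approximate a Laplacian by one with $O(N)$ edges, and Lee et al. (2015) give an approximate Cholesky factorization of size $O(N)$. Both apply to a single power $\mathcal L^s$, $0<s\le1$, which is again a Laplacian. Cheng et al. (2014) factor any one power with $|s|\le1$ in nearly linear time, including preprocessing, with logarithmic factors in $N$ and in the condition number.

These factors are not tight frames, and they change with $s$. We know of no earlier tight frame with linear cost that satisfies (1) on all graphs, even with constants in place of $1\pm\varepsilon$. Our main outside tool is the stable-rank form of sparsification due to Cohen et al. (2016).

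## 3 Preliminaries

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Signals are real.

### 3.1 Graphs and Chains

Let $\mathcal G=(V,E,w)$ be a connected undirected graph with $N\ge2$ vertices and positive edge weights. Let $m:V\to(0,\infty)$ be a vertex measure. The space $l_2(\mathcal G)$ has the inner product $\langle f,h\rangle=\sum_vm(v)f(v)h(v)$. The Laplacian and its energy are
$$\mathcal Lf(v)=\frac1{m(v)}\sum_pw(v,p)\bigl(f(v)-f(p)\bigr),\qquad \mathcal E(f)=\langle f,\mathcal Lf\rangle=\sum_{e\in E}w_e|\nabla_ef|^2,$$
where $\nabla_ef$ is the difference of $f$ across $e$. The choice $m\equiv1$ is the setting of Zheng et al. (2022). Taking $m$ to be the degree gives the normalized Laplacian.

The eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\nu(t):=\#\{\ell:\lambda_\ell\le t\}$. On the space $l_2^0$ of signals orthogonal to the constants, put $\|f\|_s^2:=\langle f,\mathcal L^sf\rangle$. The matrix-tree theorem states that
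$$\prod_{\ell\ge2}\lambda_\ell=\frac{m(V)}{\prod_vm(v)}\,\tau(\mathcal G),\qquad\tau(\mathcal G):=\sum_{\text{spanning trees }\mathcal T}\ \prod_{e\in\mathcal T}w_e.\tag{2}$$

A *coarse-grained chain* is a sequence of partitions $V_J,\dots,V_{J_0}$ of $V$. Here $V_J$ consists of singletons, $V_{J_0}=\{V\}$, and $V_{j-1}$ is coarser than or equal to $V_j$. Put $N_j:=|V_j|$. Let $P_j$ be the orthogonal projection onto the space $l_2(V_j)$ of signals that are constant on each cluster $[p]\in V_j$. A cluster carries the total mass $m([p])$ of its vertices.

### 3.2 Spectral Tight Frames

A *symbol of order $s$* is a real $C^1$ function $g$ on $(0,\infty)$ with $|g(\lambda)|\le\lambda^s$ and $|\lambda g'(\lambda)|\le\lambda^s$. Tight frames have frame bound $1$.

**Definition 1.** Consider a tight frame made of the constant unit vector and framelets $\psi_k\in l_2^0$ with frequencies $\mu_k>0$. It is *$(\varepsilon,s)$-spectral* if
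$$\Bigl|\sum_kg(\mu_k)\langle f,\psi_k\rangle^2-\langle f,g(\mathcal L)f\rangle\Bigr|\le\varepsilon\|f\|_s^2$$
for every $f\in l_2^0$ and every symbol $g$ of order $s$.

For $|s|\le1$, the symbol $g(\lambda)=\lambda^s$ gives (1). For $s=0$, the definition says that multiplying the coefficients by $g(\mu_k)$ and reconstructing computes $g(\mathcal L)$ on $l_2^0$ within $\varepsilon$ in operator norm. This includes the heat operators $e^{-t\mathcal L}$ for all $t>0$ at once.

### 3.3 Sparsification

We use the following theorem of Cohen et al. (2016, Section 4). For a real matrix $A$, an integer $k\ge1$ and $0<\eta<1/2$, there is a diagonal matrix $\Pi$ with at most $Ck/\eta^2$ nonzero entries such that
$$\|A^\top\Pi^2A-A^\top A\|\le\eta\bigl(\|A\|^2+\|A\|_F^2/k\bigr).\tag{3}$$

**Lemma 2.** *Let $D\preceq I$ be the Laplacian of a weighted graph with a vertex measure. Let $0<\sigma\le1$ and $0<\delta\le1/2$. There is a Laplacian $X\preceq I$, with the same vertices and measure, that has at most $C\delta^{-3}\operatorname{tr}D^{1-\sigma}$ edges and satisfies*
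$$-\delta D^\sigma\preceq X-D\preceq\delta D^\sigma.$$
*Here $\operatorname{tr}D^0$ means the rank of $D$.*

**Proof.** Write $D=\sum_ez_e\otimes z_e$ as a sum over edges. The vectors $D^{-\sigma/2}z_e$ lie in the range of $D$, and their rank-one operators sum to $D^{1-\sigma}\preceq I$ there. Let $\alpha=\operatorname{tr}D^{1-\sigma}$.

If $\alpha\le\delta/2$, put $D'=0$. Otherwise apply (3) to the matrix with these vectors as rows, with $k=\lceil\alpha\rceil\le4\alpha/\delta$ and $\eta=\delta/4$, and put $D'=\sum_e\Pi_{ee}^2z_e\otimes z_e$. In both cases $D'$ is a Laplacian with at most $C\delta^{-3}\alpha$ edges, and $\pm(D'-D)\preceq\frac\delta2D^\sigma$. Since $D\preceq D^\sigma\preceq I$, the operator $X=D'/(1+\delta/2)$ has the required properties. ∎

## 4 Spectral Accuracy of Decimated Tight Framelets on $\mathcal G$

### 4.1 Decimated Tight Framelets

Fix $0<\theta<1/2$ and an even integer $r\ge\theta^{-6}$. Define
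$$a(x):=1-x^2(2-x)^2,\qquad\beta_n(x):=\binom rn\Bigl(\frac x2\Bigr)^n\Bigl(1-\frac x2\Bigr)^{r-n},\qquad q_n:=(1-a^2)\beta_n,$$
for $n=0,\dots,r$. On $[0,2]$ we have
$$a^2+\sum_nq_n=1,\qquad0\le a(x)\le\min\{1,2(1-x)^2\},\qquad1-a(x)^2\le8x^2.\tag{4}$$
Each $q_n$ has even degree $r+8$ and is nonnegative on $[0,2]$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1),
$$q_n(x)=b_n(x)^2+x(2-x)\,\tilde b_n(x)^2$$
for real polynomials $b_n,\tilde b_n$ of degree at most $r/2+4$. Since $q_n(0)=0$, we have $b_n(0)=0$.

Fix a chain. For $J_0<j\le J$, a *filter graph* is a weighted graph on $V_j$, possibly disconnected, whose Laplacian $X_j$ on $l_2(V_j)$ satisfies $X_j\preceq I$. Let $e_j$ be its number of edges. A cluster is *active* if it lies on one of them.

The matrix $M_j:=I-X_j$ is stochastic and reversible with respect to $m$. For $[p]$ active, and $[v]$ equal or adjacent to $[p]$, put
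$$K_jh([p],[v]):=\sqrt{m([p])M_j([p],[v])}\,\bigl(h([v])-M_jh([p])\bigr).$$
This is the usual dilation of a Markov operator to its edge space (compare Szegedy, 2004). The formula for conditional variance gives, in the unweighted Euclidean norm,
$$|K_jh|^2=\|h\|^2-\|M_jh\|^2=\langle h,X_j(2I-X_j)h\rangle.\tag{5}$$

Let $t_j:=25^j$. Let $\xi_n$ be the point of $[\theta,1-\theta]$ nearest to $2n/r$, and put
$$\mu_{j,n}:=t_j\,\frac{\xi_n}{1-\xi_n}\in[\theta t_j,\ t_j/\theta].$$

**Definition 3 (Decimated framelet system).** For $f\in l_2(\mathcal G)$, put $f_J:=f$ and $f_{j-1}:=P_{j-1}a(X_j)f_j$. The detail coefficients at level $j$ are:

- for each $n$, the numbers $\sqrt{m([p])}\,(b_n(X_j)f_j)([p])$ at the active clusters and the entries of $K_j\tilde b_n(X_j)f_j$, all with frequency $\mu_{j,n}$;
- the coordinates of $(I-P_{j-1})a(X_j)f_j$ in an orthonormal Haar basis of $l_2(V_j)\ominus l_2(V_{j-1})$, obtained by merging two clusters at a time, all with frequency $t_j$.

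Each coefficient has the form $\langle f,\psi_k\rangle$. The system consists of these $\psi_k$ and the constant unit vector.

**Proposition 4.** *The system is a tight frame for $l_2(\mathcal G)$, and every $\psi_k$ lies in $l_2^0$.*

**Proof.** Since $b_n(0)=0$, the signal $b_n(X_j)f_j$ vanishes on the inactive clusters. By (5) and (4), the squares of the coefficients of the first kind sum to
$$\sum_n\langle f_j,q_n(X_j)f_j\rangle=\|f_j\|^2-\|a(X_j)f_j\|^2.$$
The squares of those of the second kind sum to $\|a(X_j)f_j\|^2-\|f_{j-1}\|^2$. Each step preserves the mean, so $f_{J_0}$ is the projection of $f$ onto the constants. Summing over $j$ proves tightness. A constant signal has $f_j=f$ for all $j$, and all its details vanish. ∎

### 4.2 Conditions for Spectral Accuracy

Put
$$x_j(\lambda):=\frac\lambda{\lambda+t_j},\qquad B_j:=x_j(\mathcal L),\qquad D_j:=P_jB_jP_j\big|_{l_2(V_j)}.$$
For $0<\sigma\le1$ and $0<\delta_j\le1/2$, consider the following conditions, where $J_0<j\le J$.

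- **(C1)** $\|(I-P_{j-1})f\|^2\le\delta_j^2\,\mathcal E(f)/t_j$ for all $f$.
- **(C2)** $-\delta_jD_j^\sigma\preceq X_j-D_j\preceq\delta_jD_j^\sigma$.
- **(C3)** $t_J\ge\lambda_N$ and $t_{J_0}\le\theta\lambda_2$.

**Theorem 5.** *Assume (C1)–(C3).*

*(i) If $0<\gamma\le\sigma$ and $\max_j\delta_j\le\delta\le c\gamma$, the system is $(\varepsilon,s)$-spectral for all $|s|\le\sigma-\gamma$, with $\varepsilon=C\theta+Cr^7\delta/(\theta\gamma)$.*

*(ii) If $\sigma=1$ and $\sum_j\delta_j\le\delta\le c$, the system is $(\varepsilon,s)$-spectral for all $|s|\le1$, with $\varepsilon=C\theta+Cr^7\delta/\theta$.*

The proof uses two lemmas. The first compares one level with an ideal level, which uses $B_j$ and has no decimation. Extend $X_j$ to $l_2(\mathcal G)$ by $\widehat X_j:=X_jP_j+I-P_j$, and put
$$Z_j:=P_{j-1}a(\widehat X_j)-a(B_j),\qquad\|Y\|_{(j)}:=\|B_j^{-\sigma/2}YB_j^{-\sigma/2}\|_{l_2^0\to l_2^0}.$$
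All operators in this subsection preserve $l_2^0$.

**Lemma 6.** *Assume (C1) and (C2). If $p$ is a polynomial of degree at most $d$ with $|p|\le1$ on $[0,1]$, then $\|p(\widehat X_j)-p(B_j)\|_{(j)}\le Cd^7\delta_j$. Moreover,*
$$\|Z_j\|_{(j)}\le C\delta_j,\qquad\|(I-P_{j-1})a(\widehat X_j)f\|\le C\delta_j\|B_j^{\sigma/2}f\|.$$

**Proof.** Drop the index $j$ and put $R=I-B$, so that $R\mathcal L/t=B$. Let $Q$ be either $I-P_j$ or $I-P_{j-1}$. Condition (C1) gives $\|QR^{1/2}f\|\le\delta\|B^{1/2}f\|$. Hence
$$\|QR^{1/2}\|\le\delta,\qquad\|QRf\|\le\delta\|B^{1/2}f\|,\qquad\|Qf\|\le\|Bf\|+\|QRf\|\le2\|B^{1/2}f\|.\tag{6}$$

Take first $P=P_j$ and $Q=I-P$. The last bound gives $\|B^{1/2}Pf\|\le3\|B^{1/2}f\|$, that is,
$$PBP\preceq9B.\tag{7}$$
Since $x^\sigma$ is operator monotone, $(PBP)^\sigma\preceq9B^\sigma$. Now
$$\widehat X-B=(X-D)P+QR+RQ-QRQ.$$
By (6), $|\langle Qf,QRf\rangle|\le2\delta\langle f,Bf\rangle$ and $\langle Qf,RQf\rangle\le\delta^2\|Qf\|^2\le4\delta^2\langle f,Bf\rangle$. Together with (C2) and $B\preceq B^\sigma$, this gives
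$$\|\widehat X-B\|_{(j)}\le17\delta.\tag{8}$$

Write $p(x)=p(0)+p'(0)x+x^2\tilde p(x)$. Markov's inequality for derivatives gives $|p'(0)|\le2d^2$, and $|\tilde p|\le2d^4$ on $[0,1]$. For self-adjoint contractions $Y,Y'$, the recurrence for the Chebyshev polynomials gives
$$T_n(Y)-T_n(Y')=U_{n-1}(Y)(Y-Y')+2\sum_{i=1}^{n-1}U_{n-1-i}(Y)(Y-Y')T_i(Y').$$
This has norm at most $n^2\|Y-Y'\|$. The Chebyshev coefficients of $\tilde p$ on $[0,1]$ are at most $4d^4$ in absolute value, so $\|\tilde p(\widehat X)-\tilde p(B)\|\le Cd^7\delta$. We also have
$$\widehat X\tilde p(\widehat X)\widehat X-B\tilde p(B)B=(\widehat X-B)\tilde p(\widehat X)\widehat X+B\bigl(\tilde p(\widehat X)-\tilde p(B)\bigr)\widehat X+B\tilde p(B)(\widehat X-B).$$
By (8), $\|(\widehat X-B)B^{-\sigma/2}\|\le17\delta$ and $\|\widehat XB^{-\sigma/2}\|\le C$. The first assertion follows.

Take next $Q=I-P_{j-1}$. By (4), $a(B)^2\mathcal L/t\preceq2B$, so (C1) gives $\|Qa(B)f\|\le2\delta\|B^{1/2}f\|$. With the first assertion for $p=a$, we obtain $\|Qa(\widehat X)f\|\le C\delta\|B^{\sigma/2}f\|$. By (6),
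$$|\langle h,Qa(\widehat X)f\rangle|\le\|Qh\|\,\|Qa(\widehat X)f\|\le C\delta\|B^{\sigma/2}h\|\,\|B^{\sigma/2}f\|.$$
Since $Z=a(\widehat X)-a(B)-Qa(\widehat X)$, the bound on $Z$ follows. ∎

The second lemma concerns the ideal cascade $\Phi_{j,k}(\lambda):=\prod_{j<l\le k}a(x_l(\lambda))$. For $j<k$ and $u=\min\{\lambda,t_k\}/t_j$,
$$\tfrac12\min\{1,u\}\le x_j(\lambda)\le\min\{1,u\},\qquad\Phi_{j,k-1}(\lambda)\le C\min\{1,u^{-2}\}.\tag{9}$$
The last bound holds for $j=k-1$ because then $u\le25$. For $j<k-1$ it follows from $a(x_{j+1}(\lambda))\le2(t_{j+1}/\lambda)^2$.

Fix a symbol $g$ of order $s$, with $|s|\le1$, and put
$$H_j:=\sum_ng(\mu_{j,n})q_n,\qquad G_k(\lambda):=\sum_{J_0<j\le k}\Phi_{j,k}(\lambda)^2H_j(x_j(\lambda)).$$
Note that $|H_j|\le\theta^{-1}t_j^s(1-a^2)$ on $[0,1]$.

**Lemma 7.** *For $\lambda>0$, we have $|G_{k-1}(\lambda)|\le C\theta^{-1}t_k^sx_k(\lambda)^s$. Under (C3), we have $|G_J(\lambda)-g(\lambda)|\le C\theta\lambda^s$ on $[\lambda_2,\lambda_N]$.*

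**Proof.** Let $\lambda'=\min\{\lambda,t_k\}$, $u_j=\lambda'/t_j$ and $\zeta_j=\min\{u_j,1/u_j\}$. By (4) and (9),
$$\pi_j:=\Phi_{j,k-1}^2\bigl(1-a(x_j)^2\bigr)\le C\zeta_j^2.$$
Also $t_j^s\le\lambda'^s/\zeta_j$ and $\sum_j\zeta_j\le C$. The first bound follows, since $\lambda'/2\le t_kx_k(\lambda)\le\lambda'$.

For the second bound take $k=J+1$, so that $\lambda'=\lambda$. The weights telescope:
$$\sum_{J_0<j\le J}\pi_j=1-\Phi_{J_0,J}^2,\qquad\Phi_{J_0,J}\le C\theta^2.$$
Let $\bar x_j$ be the point of $[\theta,1-\theta]$ nearest to $x_j=x_j(\lambda)$. On that interval, the function $F_j(\xi)=g(t_j\xi/(1-\xi))$ has Lipschitz constant at most $2\theta^{-2}t_j^s$. The variance of the binomial law gives
$$\sum_n\beta_n(x_j)|\xi_n-\bar x_j|\le\sum_n\beta_n(x_j)|2n/r-x_j|\le r^{-1/2}\le\theta^3.$$
Thus $\sum_n\beta_n(x_j)g(\mu_{j,n})$ differs from $F_j(\bar x_j)$ by at most $2\theta\lambda^s/\zeta_j$.

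If $\zeta_j\ge2\theta$, then $F_j(\bar x_j)=g(\lambda)$. In every case $t_j\bar x_j/(1-\bar x_j)$ lies between $\lambda$ and $t_j$, so $|F_j(\bar x_j)-g(\lambda)|\le2\lambda^s/\zeta_j$. Therefore
$$|G_J(\lambda)-g(\lambda)|\le C\lambda^s\Bigl(\theta^4+\theta\sum_j\zeta_j+\sum_{\zeta_j<2\theta}\zeta_j\Bigr)\le C\theta\lambda^s.\qquad∎$$

**Proof of Theorem 5.** In case (ii) set $\gamma=0$, so that $|s|\le\sigma-\gamma$ in both cases. Put $\rho=s+\gamma$. Then $|\rho|\le\sigma$ and $\rho\le\sigma+2s$. For $f\in l_2^0$ and $J_0<j\le J$, define
$$y_j:=t_j^{s/2}\|B_j^{\rho/2}f_j\|,\qquad y_j^0:=t_j^{s/2}\|B_j^{\rho/2}\Phi_{j,J}(\mathcal L)f\|.$$

*Step 1: stability of the cascade.* Iterating $f_{j-1}=a(B_j)f_j+Z_jf_j$ gives
$$f_j=\Phi_{j,J}(\mathcal L)f+\sum_{k>j}\Phi_{j,k-1}(\mathcal L)Z_kf_k.$$
By Lemma 6 and $\rho\le\sigma$,
$$\|B_k^{-\sigma/2}Z_kf_k\|\le C\delta_kt_k^{-s/2}y_k.\tag{10}$$
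With $u$ as in (9), we have $x_k\le ut_j/t_k$. Since $\rho+\sigma\ge0$, (9) gives
$$x_j^{\rho/2}\,\Phi_{j,k-1}\,x_k^{\sigma/2}\le C(t_j/t_k)^{\sigma/2}.$$
Using $\sigma+s\ge\gamma$, we obtain
$$y_j\le y_j^0+C\sum_{k>j}5^{-\gamma(k-j)}\delta_ky_k.\tag{11}$$
For $\lambda\le\lambda_N$, (9) with $k=J+1$ gives
$$t_j^sx_j^\rho\,\Phi_{j,J}^2\le C\lambda^s\min\{\lambda/t_j,\ t_j/\lambda\}^\gamma.\tag{12}$$

In case (i), (12) implies $\sum_j(y_j^0)^2\le C\|f\|_s^2/\gamma$. The sum in (11) is an operator of norm at most $C\delta/\gamma\le1/2$ on $\ell^2$. In case (ii), (12) implies $\max_jy_j^0\le C\|f\|_s$, and the same operator has norm at most $C\delta\le1/2$ on $\ell^\infty$. Hence
$$\sum_j\delta_jy_j^2\le C\frac\delta\gamma\|f\|_s^2\ \text{ in case (i)},\qquad\sum_j\delta_jy_j^2\le C\delta\|f\|_s^2\ \text{ in case (ii)}.\tag{13}$$

*Step 2: telescoping.* Level $j$ contributes
$$S_j:=\langle f_j,H_j(\widehat X_j)f_j\rangle+g(t_j)\|(I-P_{j-1})a(\widehat X_j)f_j\|^2$$
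to $\sum_kg(\mu_k)\langle f,\psi_k\rangle^2$. Write $G_j$ for $G_j(\mathcal L)$, and put
$$\Theta_j:=S_j+\langle f_{j-1},G_{j-1}f_{j-1}\rangle-\langle f_j,G_jf_j\rangle.$$
Since $G_{J_0}=0$, we have $\sum_j\Theta_j=\sum_jS_j-\langle f,G_Jf\rangle$. Since $G_j=a(B_j)^2G_{j-1}+H_j(B_j)$,
$$\begin{aligned}\Theta_j={}&\langle f_j,(H_j(\widehat X_j)-H_j(B_j))f_j\rangle+g(t_j)\|(I-P_{j-1})a(\widehat X_j)f_j\|^2\\&+2\langle G_{j-1}a(B_j)f_j,Z_jf_j\rangle+\langle G_{j-1}Z_jf_j,Z_jf_j\rangle.\end{aligned}$$
By Lemma 6, the first two terms are bounded in absolute value by $Cr^7\theta^{-1}\delta_jy_j^2$. By Lemma 7, the last two are bounded by
$$C\theta^{-1}t_j^s\Bigl(\|B_j^{\sigma/2+s}f_j\|\,\|B_j^{-\sigma/2}Z_jf_j\|+\|B_j^{s/2}Z_jf_j\|^2\Bigr).$$
This is at most $C\theta^{-1}\delta_jy_j^2$, by (10), $\sigma+2s\ge\rho$ and $s\ge-\sigma$. Summing over $j$ with (13), and applying the second bound of Lemma 7, completes the proof. ∎

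## 5 Construction of Chains and Filter Graphs on $\mathcal G$

### 5.1 A Path with Comparable Determinant

We first replace $\mathcal G$ by a weighted path on the same vertices. Single eigenvalues may drop by a large factor, but their geometric mean drops only by a constant factor. The proof uses three classical devices: a maximum spanning tree, a walk around that tree, and comparison of energies along paths.

**Proposition 8.** *There is a weighted path $\mathcal P$ with vertex set $V$ and measure $m$, not necessarily a subgraph of $\mathcal G$, such that*
$$\mathcal E_{\mathcal P}\le\mathcal E\qquad\text{and}\qquad\sum_{\ell\ge2}\log\bigl(\lambda_\ell/\lambda_\ell^{\mathcal P}\bigr)\le CN.$$

**Proof.** Apply Lemma 2 to $\mathcal L/\lambda_N$ with $\sigma=1$ and $\delta=1/2$, and rescale. This gives a graph $\mathcal G'$ with at most $CN$ edges and $\mathcal E/3\le\mathcal E'\le\mathcal E$. By (2), $\tau(\mathcal G)\le3^N\tau(\mathcal G')$.

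The graph $\mathcal G'$ has at most $2^{CN}$ spanning trees. Take one, $\mathcal T$, with the largest product of weights, and round each weight down to an integer power $4^{l(e)}$. Then
$$\sum_{e\in\mathcal T}4^{l(e)}|\nabla_ef|^2\le\mathcal E(f),\qquad\tau(\mathcal G)\le C^N\prod_{e\in\mathcal T}4^{l(e)}.$$

Let $\mathcal T_l$ be the spanning forest of edges with $l(e)\ge l$. For decreasing $l$, we order the vertices of each component of $\mathcal T_l$. Suppose a component $A$ is the union of $k$ components of $\mathcal T_{l+1}$, which are already ordered. Take a closed walk that traverses each edge of $A$ twice. Number the smaller components $A_1,\dots,A_k$ by first visit, and let $z_i$ be the first vertex visited in $A_i$.

Concatenate their orders. This creates $k-1$ *links of stage $l$*, each from the last vertex of $A_i$ to the first vertex of $A_{i+1}$. Thus there are as many links of stage $l$ as edges with $l(e)=l$.

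The tree path of the $i$th link lies in the union of $A_i$, $A_{i+1}$ and the part of the walk between the first visits to $z_i$ and $z_{i+1}$. So an edge $e$ lies on at most four such paths at each stage $l\le l(e)$, and on none at the other stages.

For a link of stage $l$ with tree path $\pi$ and endpoints $p,v$, put
$$\kappa_\pi:=\sum_{e\in\pi}2^{l-l(e)},\qquad\omega_\pi:=\frac{4^l}{8\kappa_\pi}.$$
The links, with weights $\omega_\pi$, form the path $\mathcal P$. By the Cauchy–Schwarz inequality,
$$\omega_\pi|f(p)-f(v)|^2\le\frac18\sum_{e\in\pi}2^{l-l(e)}\,4^{l(e)}|\nabla_ef|^2.$$
Since $4\sum_{l\le l(e)}2^{l-l(e)}=8$, summing over the links gives $\mathcal E_{\mathcal P}\le\mathcal E$. The same count gives $\sum_\pi\kappa_\pi\le8(N-1)$, so $\prod_\pi\kappa_\pi\le8^{N-1}$. Hence
$$\tau(\mathcal P)=\prod_\pi\omega_\pi\ge64^{-N}\prod_{e\in\mathcal T}4^{l(e)},$$
and (2) finishes the proof. ∎

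### 5.2 Coarse-Graining on $\mathcal G$

A partition that satisfies (14) below has at least as many clusters as there are eigenvalues below $t_i$. The next theorem attains this bound at all scales, up to a total surplus of $O(N)$.

**Theorem 9.** *There are nested partitions $\mathcal U_i$, $i\in\mathbb Z$, consisting of singletons for large $i$ and of one cluster for small $i$, whose projections satisfy*
$$\|f-P_{\mathcal U_i}f\|^2\le\mathcal E(f)/t_i\qquad\text{for all }f,\tag{14}$$
*and such that $\sum_i\bigl(|\mathcal U_i|-\nu(t_i)\bigr)_+\le CN$.*

**Proof.** Each cluster will be an interval of $\mathcal P$ with one marked vertex, its centre. Let $\Gamma_if$ be the signal that equals, on each cluster of $\mathcal U_i$, the value of $f$ at the centre. We maintain
$$\|f-\Gamma_if\|\le5^{-i}\mathcal E_{\mathcal P}(f)^{1/2},\tag{15}$$
which implies (14). Use singletons for all $i$ with $t_i\ge\lambda_N$, and continue downwards from the least such $i$ as follows.

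For adjacent clusters $A,A'\in\mathcal U_i$, let $\operatorname{res}(A,A')$ be the sum of $1/\omega$ over the edges of $\mathcal P$ between their centres. Call the pair *close* if
$$\min\{m(A),m(A')\}\operatorname{res}(A,A')\le16/t_i.$$
Let $k_i$ be the number of close pairs. Taking those in even or those in odd position, select at least $k_i/2$ disjoint close pairs. Merge each of them, keeping the centre of the heavier cluster. This defines $\mathcal U_{i-1}$.

The merged pairs use disjoint parts of $\mathcal P$, so the Cauchy–Schwarz inequality gives $\|\Gamma_if-\Gamma_{i-1}f\|^2\le16\,\mathcal E_{\mathcal P}(f)/t_i$. The triangle inequality now gives (15) for $i-1$. For small $i$ every adjacent pair is close, so the process ends with one cluster. There are $N-1$ merges in all, hence $\sum_ik_i\le2N$.

Next we bound the counting function $\nu_{\mathcal P}$ from below. Consider signals $h$ that take equal values at the two centres of each close pair, are linear in resistance between consecutive centres, and are constant beyond the extreme centres. They form a space of dimension $|\mathcal U_i|-k_i$. Writing $h_A$ for the value at the centre of $A$, and summing over adjacent pairs, we have
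$$\mathcal E_{\mathcal P}(h)=\sum\frac{(h_A-h_{A'})^2}{\operatorname{res}(A,A')}\le\frac{t_i}{16}\sum\min\{m(A),m(A')\}(h_A-h_{A'})^2\le\frac{t_i}4\|\Gamma_ih\|^2.$$
By (15), $\mathcal E_{\mathcal P}(h)^{1/2}\le\frac125^i\|h\|+\frac12\mathcal E_{\mathcal P}(h)^{1/2}$, so $\mathcal E_{\mathcal P}(h)\le t_i\|h\|^2$. The min-max principle gives $\nu_{\mathcal P}(t_i)\ge|\mathcal U_i|-k_i$.

Since $\lambda_\ell^{\mathcal P}\le\lambda_\ell$, we conclude that
$$\sum_i\bigl(|\mathcal U_i|-\nu(t_i)\bigr)_+\le2N+\sum_i\bigl(\nu_{\mathcal P}(t_i)-\nu(t_i)\bigr)\le2N+\sum_{\ell\ge2}\Bigl(1+\log_{25}\frac{\lambda_\ell}{\lambda_\ell^{\mathcal P}}\Bigr).$$
This is at most $CN$ by Proposition 8. ∎

### 5.3 Filter Graphs with Linearly Many Edges

The resolvent $I-B_j=t_j(\mathcal L+t_j)^{-1}$ is self-adjoint, has nonnegative entries and fixes the constants. So $B_j$ is the Laplacian of a weighted graph on $V$, and $D_j\preceq I$ is the Laplacian of its quotient on $V_j$. Lemma 2 therefore supplies a filter graph that satisfies (C2), with
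$$e_j\le C\delta_j^{-3}\operatorname{tr}D_j^{1-\sigma}.\tag{16}$$

**Proposition 10.** *Let $0<\sigma<1$, and let $\delta=5^{-i_0}$ for an integer $i_0\ge1$. There are a chain and filter graphs that satisfy (C1)–(C3) with $\delta_j=\delta$ and*
$$\sum_je_j\le C\delta^{-3}\Bigl(i_0+\frac1{1-\sigma}\Bigr)N.$$

**Proof.** Put $V_j=\mathcal U_{j+i_0+1}$, with $J$ large enough and $J_0$ small enough. Then (C3) holds, and (14) gives (C1). Each positive eigenvalue lies in $(t_j,t_{j+i_0+1}]$ for exactly $i_0+1$ values of $j$. Hence Theorem 9 gives
$$\sum_j\bigl(N_j-\nu(t_j)\bigr)_+\le Ci_0N.$$

Let $\ell\le\nu(t_j)$, and let $f$ lie in the span of the first $\ell$ eigenvectors of $\mathcal L$. By (C1), $\|P_jf\|^2\ge\frac34\|f\|^2$. By (7), which uses only (C1),
$$\langle P_jf,D_jP_jf\rangle\le9\langle f,B_jf\rangle\le12\,\frac{\lambda_\ell}{t_j}\|P_jf\|^2.$$
So the $\ell$th smallest eigenvalue of $D_j$ is at most $12\lambda_\ell/t_j$. The remaining eigenvalues are at most $1$, and therefore
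$$\operatorname{tr}D_j^{1-\sigma}\le N_j-\nu(t_j)+12\sum_{0<\lambda_\ell\le t_j}(\lambda_\ell/t_j)^{1-\sigma}.$$
When we sum over $j$, each eigenvalue contributes a geometric series with sum at most $C/(1-\sigma)$. Now apply (16). ∎

## 6 Fast Decimated $\mathcal G$-Framelet Transforms

An *operation* is an addition, or a multiplication by a precomputed real constant. As in Zheng et al. (2022), the system is built once for the graph, and we count the cost of transforming a signal.

**Proposition 11.** *The system of Definition 3 has at most $N+Cr\sum_je_j$ elements. Decomposition and reconstruction each take at most $C\bigl(N+r^2\sum_je_j\bigr)$ operations.*

**Proof.** Store one value for each current cluster. At level $j$ there are at most $2e_j$ active clusters, and the signals $X_j^kf_j$ with $k\ge1$ are supported on them. These signals for $k\le r/2+4$, the required linear combinations and their images under $K_j$ cost $Cr^2e_j$ in all. They yield at most $Cre_j$ coefficients. Since $a(0)=1$, filtering leaves the inactive clusters unchanged, at no cost.

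Merging two clusters with masses $m,m'$ and values $h,h'$ produces their weighted mean and the Haar coefficient $\sqrt{mm'/(m+m')}\,(h-h')$. There are $N-1$ merges. A level with no edges and no merges is skipped.

By tightness, reconstruction is the adjoint of decomposition. Running the transposed steps in reverse order computes it at the same cost, up to a constant factor. ∎

**Theorem 12.** *Let $\mathcal G$ be a connected weighted graph on $N$ vertices with any vertex measure, and let $0<\varepsilon\le1/2$. There is a decimated framelet system on $\mathcal G$ with the following properties.*

*(i) It is a tight frame for $l_2(\mathcal G)$ with at most $C\varepsilon^{-148}N$ elements.*

*(ii) Its decomposition and reconstruction are computed exactly in at most $C\varepsilon^{-148}N$ operations.*

*(iii) It is $(\varepsilon,s)$-spectral for every $|s|\le1-\varepsilon$. In particular, (1) holds.*

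**Proof.** Take $\sigma=1-\varepsilon/2$, $\gamma=\varepsilon/2$ and $\theta=c\varepsilon$. Let $r$ be the least even integer with $r\ge\theta^{-6}$. Let $\delta$ be the largest power of $1/5$ not exceeding $c\varepsilon\theta\gamma r^{-7}$, so that $\delta\asymp\varepsilon^{45}$.

Use the chain and filter graphs of Proposition 10. For small $c$, Theorem 5(i) gives (iii). We have $\sum_je_j\le C\varepsilon^{-136}N$ and $r^2\le C\varepsilon^{-12}$. Propositions 4 and 11 then give (i) and (ii). ∎

To include the endpoints, put
$$\Delta:=\lambda_N\,\frac{\max_vm(v)}{\min_ew_e}.$$
For an unweighted graph, with the combinatorial or the normalized Laplacian, $\Delta$ is at most twice the maximum degree.

**Theorem 13.** *Under the hypotheses of Theorem 12, there is a decimated tight framelet system that is $(\varepsilon,s)$-spectral for every $|s|\le1$. Its size and the cost of its transforms are at most $C\varepsilon^{-188}(\log2\Delta)^9N$.*

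**Proof.** Multiplying $w$ and $m$ by constants only rescales the framelets and their frequencies. So assume $\min w=\max m=1$. Then $\Delta=\lambda_N\ge1$. Take $\theta$ and $r$ as before, and put
$$\sigma=1,\qquad\delta=c\varepsilon\theta r^{-7},\qquad J=\lceil\log_{25}\Delta\rceil,\qquad\delta_j=\frac\delta{2(J-j+1)^2}.$$
Then $\sum_j\delta_j\le\delta\asymp\varepsilon^{44}$.

Take a closed walk that traverses each edge of a spanning tree twice. For $k\ge0$, cut its time axis into dyadic blocks of length $2^k$, and group the vertices by the block of their first visit. These partitions $\mathcal W_k$ are nested, $\mathcal W_0$ consists of singletons, and $|\mathcal W_k|\le1+2N/2^k$. A cluster has at most $2^k$ vertices, and any two are joined by fewer than $2^k$ steps within its block. Hence
$$\|f-P_{\mathcal W_k}f\|^2\le2\cdot4^k\,\mathcal E(f).$$

Let $V_J=\mathcal W_0$. For $j\le J$, let $V_{j-1}=\mathcal W_k$, where $k\ge0$ is least with $8\cdot4^k>\delta_j^2/t_j$. The ratio $\delta_j^2/t_j$ grows by a factor of at least $25/16$ when $j$ decreases by one. So for small enough $J_0$ this is a chain satisfying (C1) and (C3).

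The choice of $k$ gives $N_{j-1}-1\le6N5^j/\delta_j$. Since $\delta_{j+1}\ge\delta_j$ for $j<J$, and $J\ge0$,
$$\operatorname{rank}D_j\le N_j-1\le30N\delta_j^{-1}\min\{1,5^j\}.$$
By (16),
$$\sum_je_j\le C\delta^{-4}N\sum_{j\le J}(J-j+1)^8\min\{1,5^j\}\le C\delta^{-4}(J+1)^9N.$$
Theorem 5(ii) and Propositions 4 and 11 finish the proof. ∎

## 7 Toy Example: The Path

Suppose (1) holds for $s$ and for $-s$. Testing it with $f=\mathcal L^{\mp s}\psi_k$ gives $\mu_k^{\pm s}\|\psi_k\|_{\mp s}^2\le1+\varepsilon$. Thus every framelet satisfies
$$\|\psi_k\|_s\,\|\psi_k\|_{-s}\le1+\varepsilon.\tag{17}$$

Now take the unweighted path with $N=2^d$ vertices and $m\equiv1$. Let $\chi$ equal $\pm N^{-1/2}$ on its two halves. For odd $\ell<N$, the coefficient of $\chi$ at the eigenvalue $4\sin^2(\pi\ell/2N)$ has absolute value $\sqrt2/(N\sin(\pi\ell/2N))$. It follows that
$$\|\chi\|_s\,\|\chi\|_{-s}\ge cN^{s-1/2},\qquad1/2<s\le1.$$

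Build the Haar-based system of Zheng et al. (2022) on the dyadic chain, using at the coarsest level the filter values of their toy example. Its coarsest high-pass framelets are $\pm\chi/2$. So (17) fails by a power of $N$, whatever frequencies are assigned. On the same graph, Theorem 13 gives (1) for all $|s|\le1$ at cost $O_\varepsilon(N)$.

## 8 Discussion

**Choice of chain.** Tightness holds for every chain and every choice of filter graphs. The chain matters for accuracy through (C1), and for cost through the surplus $\sum_j(N_j-\nu(t_j))$. Our clusters need not be connected in $\mathcal G$, and we prove no spatial decay for the framelets.

**Preprocessing and constants.** The construction of the filter graphs uses dense linear algebra, and only the transforms are claimed to be linear. The powers of $1/\varepsilon$ have not been optimized, and the stated bounds are too large for practical use.

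**Range of exponents.** For general graphs, the endpoints $s=\pm1$ cost the factor $(\log2\Delta)^9$ in Theorem 13. We do not know whether it can be removed.
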